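# One Trajectory Suffices: Optimal Rounding of Experiment Designs in Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiment design in a controlled Markov chain is commonly reduced to a convex program over visitation frequencies. An agent, however, produces only finitely many steps. We determine how much of the value of this program a finite budget can deliver. In every known chain of diameter $D$, and for every kernel, a polynomial-time policy turns any stationary allocation into a *single trajectory* of $H$ steps. Its expected error covariance is, in all directions at once, at most that of $H-O(\sqrt{D(1+\gamma)H})$ ideally allocated measurements, where $\gamma$ is the information gain. No mixing or smoothness is assumed, and the number of states does not enter the bound. This yields near-optimal designs for any number of episodes, even when noise is correlated within an episode and information is no longer additive. The order of the loss is optimal, and a better approximation ratio is NP-hard to achieve. For almost-sure spectral guarantees, the optimal exponent changes from $1/2$ to $1/3$.

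## 1 Introduction

Classical experiment design has two steps: solve a convex program for a fractional allocation, then round it to an experiment that can be run (Pukelsheim, 2006). Mutný, Janik and Krause (2023) carried the first step over to experiments that must follow a known Markov chain. Their algorithm approaches the fractional optimum as the number of episodes grows. Its guarantees contain gradient and smoothness constants whose control, especially for kernels, they leave open. Their reduction also requires information to add up along a trajectory. This paper supplies the second step, a rounding theorem for Markov chains, and uses it to obtain guarantees with neither restriction.

**Quantity of interest.** We estimate a linear functional $\mathbf Cf$ of an unknown function $f$ with known features $\Phi$. Playing the state-action pair $z$ in episode $t$ returns
$$y=\Phi(z)^\top f+\chi(z)^\top g_t+\xi. \tag{1}$$
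Here $\xi\sim\mathcal N(0,1)$ is drawn afresh at every step, and known unequal variances are absorbed into the features. The vector $g_t\sim\mathcal N(0,\mathbf I)$ is drawn once per episode. Thus $\chi^\top g_t$ is a Gaussian process with an arbitrary known kernel, such as the weather during one survey flight or the peculiarities of one subject. The additive model is the case $\chi=0$.

**Exploration.** The policy read off from an optimal allocation may mix slowly or not at all. If the allocation spreads its mass over distant sites where the agent can wait, the policy stays at the first site forever. Travelling to a fresh site before each measurement repairs this, but can multiply the cost by $D$. In a stochastic chain there is a further difficulty: the agent can choose where a stretch of trajectory begins, but not what it contains.

**Contribution.** We introduce **Leverage-Restart**. It follows the policy of the allocation and relocates whenever the posterior variances along its path sum to a threshold. With $T\ge1$ episodes of length $H$, it is within a factor
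$$1+O\left(\sqrt{\frac{D\,(1+\gamma_g+\gamma_f/T)}{H}}\right)$$
of the best adaptive strategy for A- and D-design, once the square root is below an absolute constant. Here $\gamma_f$ and $\gamma_g$ are the information gains about $f$ and about one $g_t$. We prove a matching gap for the convex program and matching NP-hardness. A variant gives almost-sure spectral bounds, as needed for E-design, again at the optimal rate.

## 2 Background and Related Work

**Environment.** States $\mathcal X$ and actions $\mathcal A$ are finite, $\mathcal Z=\mathcal X\times\mathcal A$, and the transitions $p(x'|z)$ are known. For each $z$, a stationary shortest-path policy minimizes the expected time to reach the state of $z$. To *travel* to $z$ means to run this policy until arrival. Let $D(z)$ be the expected travel time from the worst starting state, replaced by $1$ if it is smaller. The *diameter* is $D=\max_zD(z)$ (Jaksch et al., 2010). We assume $D<\infty$ except in Corollary 1.

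A *strategy* may use the entire history, including the responses. Since $\mathcal Z$ is finite, we may take all features to be finite-dimensional.

### 2.1 Related Work

**Experiment Design.** When points can be chosen freely, rounding is well understood. Proportional volume sampling handles A- and D-design (Nikolov et al., 2019), and spectral sparsification handles E-design (Batson et al., 2012; Allen-Zhu et al., 2021). The result closest to ours is due to Dereziński et al. (2020). They show that a determinantal sample has expected error covariance below that of the fractional design, at the price of an effective dimension's worth of extra points. Theorems 1 and 3 give this conclusion when the sample must be a trajectory.

We borrow the barrier idea from Batson et al. (2012) and sampling by current leverage from Lee and Sun (2015). Matrix concentration along an uncontrolled walk needs a spectral gap (Garg et al., 2018). Other approaches to path design use submodularity (Chekuri and Pál, 2005) or optimize a parametrized distribution over paths (Attia, 2026).

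**Correlated noise.** Treating correlated noise as extra random coefficients follows Fedorov (1996). The resulting relaxation is a form of the virtual noise method, made convex by Pázman et al. (2022). We show that a controlled trajectory nearly attains it.

**Convex RL.** Convex functions of visitations can be optimized by repeated planning (Hazan et al., 2019). Mutný et al. (2023) and Wagenmaker and Jamieson (2022) apply this to additive design over many episodes. Mutti et al. (2022) stress that a few trials can behave very differently from their mean.

For one trajectory and tabular objectives, Tarbouriech and Lazaric (2019) bound the gap to the convex program under ergodicity and reversibility. Their bound depends on the spectral gap and the smallest stationary probability, and they treat slow mixing heuristically. Gu et al. (2026) study a broader family of tabular objectives. Cheung (2019) needs only a finite diameter and allows unknown transitions, but his bounds depend on regularity constants of the objective. We know of no earlier guarantee for general features that depends only on the diameter and the information gain.

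### 2.2 Estimation

For a nonnegative measure $m$ on $\mathcal Z$, define the symmetric matrix $J(m)$ by
$$f^\top J(m)f=\min_g\Big\{\sum_zm(z)\big(\Phi(z)^\top f+\chi(z)^\top g\big)^2+\|g\|^2\Big\}. \tag{2}$$
If $N_t$ counts the visits in episode $t$, then $J(N_t)$ is the information about $f$ in that episode. Under the prior $f\sim\mathcal N(0,\lambda^{-1}\mathbf I)$, the posterior covariance is
$$\Sigma_T=\Big(\lambda\mathbf I+\sum_{t=1}^TJ(N_t)\Big)^{-1}.$$
Our algorithm ignores the responses. For it, $\Sigma_T$ therefore also bounds the second moment of the error of generalized ridge regression at any fixed $f$ with $\|f\|^2\le1/\lambda$.

For $\mathbf C$ with $n_C$ independent rows, we use the standard criteria:

| Design | $F(\Sigma)$ |
|---|---|
| A | $\operatorname{tr}(\mathbf C\Sigma\mathbf C^\top)$ |
| D | $\det(\mathbf C\Sigma\mathbf C^\top)^{1/n_C}$ |
| E | $\lambda_{\max}(\mathbf C\Sigma\mathbf C^\top)$ |

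Each is increasing and homogeneous of degree one in $\Sigma$, and convex as a function of $\Sigma^{-1}$ (Pukelsheim, 2006). The A- and D-criteria are also concave in $\Sigma$.

## 3 Experiment Design: Problem Statement

We compete with $\mathrm{OPT}=\inf\mathbb E\,F(\Sigma_T)$, where the infimum is over all strategies with $T$ episodes of $H$ steps.

### 3.1 State-action polytope

Let $\bar{\mathcal D}$ be the set of probability measures $\mu$ on $\mathcal Z$ with
$$\sum_a\mu(x,a)=\sum_z\mu(z)p(x|z)\qquad\text{for all }x.$$
Each such $\mu$ is stationary under the policy $\pi_\mu(a|x)\propto\mu(x,a)$. The induced chain may be periodic or reducible.

### 3.2 Loss Function

The fractional design $\mu$ has covariance
$$\Sigma(\mu)=\big(\lambda\mathbf I+TJ(H\mu)\big)^{-1}.$$
By (2), $J$ is concave. Hence
$$\min_{\mu\in\bar{\mathcal D}}F(\Sigma(\mu)) \tag{3}$$
is a convex program in $|\mathcal Z|$ variables.

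**Optimum.** No strategy does much better than (3).

**Proposition 1.** *The visit counts $N$ of any trajectory of expected length $n$ satisfy $\mathbb EN\le(n+D)\mu$ for some $\mu\in\bar{\mathcal D}$. For every strategy there is $\mu\in\bar{\mathcal D}$ with $\mathbb E\Sigma_T^{-1}\preceq(1+D/H)\Sigma(\mu)^{-1}$. In particular, the value of (3) is at most $(1+D/H)\,\mathrm{OPT}$.*

This is an application of Jensen's inequality. Our task is to reverse it.

## 4 Leverage-Restart: Adaptive Design

The algorithm works with a generic feature map $\psi$. For model (1), $\psi$ will stack the features of $f$ and $g_t$. For a signed measure $m$, write
$$M(m)=\sum_zm(z)\psi(z)\psi(z)^\top,\qquad V(m)=\mathbf I+M(m).$$
We write $|m|$ for the total mass of a nonnegative measure.

The algorithm keeps weighted counts $\hat N$ of the data collected so far. It also keeps the amount $s$ of the fractional design that remains to be collected.

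> **Algorithm 1: Leverage-Restart**
>
> **Input:** $\mu\in\bar{\mathcal D}$, size $S_0>0$, threshold $\eta\in(0,1/10]$, and a symmetric offset $B$ with $B+M(S_0\mu)\succ0$. By default $B=\mathbf I$.
>
> Set $\hat N=0$, $s=S_0$ and $\theta=1-2\eta$. While $s>0$:
>
> 1. **Price.** Compute
> $$\ell(z)=\psi(z)^\top\big(B+M(\hat N+s\mu)\big)^{-1}\psi(z),\qquad\bar\ell=\sum_z\mu(z)\ell(z).$$
> Put $\beta=\bar\ell+1/S_0$ and $q(z)=\ell(z)+\beta$.
> 2. **Restart.** Draw $z_1$ with probability proportional to $\mu(z)q(z)$, and travel to it.
> 3. **Measure.** Play $z_1$, then follow $\pi_\mu$ to obtain $z_2,z_3,\dots$. Give the visits weights $w_1\sim\mathrm{Unif}(0,1)$ and $w_i=1$ for $i\ge2$. Stop once $\sum_iw_iq(z_i)\ge\eta$, and lower the last weight to make this an equality.
> 4. **Update.** With $\nu=\sum_iw_i\delta_{z_i}$, set $\hat N\leftarrow\hat N+\nu$ and $s\leftarrow s-\theta|\nu|$.

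We call $\nu$ a *segment*. The weights are only bookkeeping. They are at most one, so the true visit counts satisfy $N\ge\hat N$. Under a fixed horizon, we interrupt the algorithm after $H$ steps, and act arbitrarily if it finishes early. There are then at most $H$ iterations, each dominated by one matrix inversion and the evaluation of $\ell$.

Steps 2 and 3 are matched to each other. Step 3 bounds the total leverage of a segment surely, whatever the chain does. Taken alone, it would bias the sample by cutting informative stretches short. Step 2 cancels this bias exactly, so $\mathbb E\nu$ is proportional to $\mu$. The discount $\theta$ then pays for the curvature of the matrix inverse.

## 5 Convergence Theory

All proofs are in the supplementary material. Constants are not optimized.

**Theorem 1 (One trajectory).** *Let $\psi$ be any feature map, $\mu\in\bar{\mathcal D}$, $S>0$, and $\gamma=\log\det V(S\mu)$. Suppose that*
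$$S\le H-20\sqrt{D(1+\gamma)H}.$$
*Run Algorithm 1 for $H$ steps from any state, with $\eta=2\sqrt{D(1+\gamma)/H}$ and $S_0=(1+\eta)S$. Then*
$$\mathbb E\,V(N)^{-1}\preceq V(S\mu)^{-1}.$$

This is a matrix inequality, so one policy serves every functional $\mathbf C$. The quantity $\gamma$ is twice the information gain of the fractional design. For features of rank $r$, it is at most $r\log(1+S\max_z\|\psi(z)\|^2/r)$.

For model (1), define
$$\gamma_g=\log\det\Big(\mathbf I+H\sum_z\mu(z)\chi(z)\chi(z)^\top\Big),\qquad\gamma_f=\log\det\Big(\mathbf I+\frac T\lambda J(H\mu)\Big),$$
$$\varepsilon(\mu)=20\sqrt{\frac{D(1+\gamma_g+\gamma_f/T)}{H}}.$$

**Theorem 2 (Episodes with correlated noise).** *Let $T\ge1$, and let $\mu\in\bar{\mathcal D}$ have $\varepsilon=\varepsilon(\mu)<1$. A strategy that runs Algorithm 1 once per episode achieves*
$$\mathbb E\,\Sigma_T\preceq\big(\lambda\mathbf I+(1-\varepsilon)TJ(H\mu)\big)^{-1}\preceq\frac{\Sigma(\mu)}{1-\varepsilon}.$$
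*If $\mu$ solves (3) for the A- or D-criterion, then*
$$\mathbb E\,F(\Sigma_T)\le\frac{1+D/H}{1-\varepsilon}\,\mathrm{OPT}.$$

If the budget needs to hold only in expectation, both $\gamma$ and $D$ can be replaced by smaller quantities. Let
$$d=\operatorname{tr}\big(\mathbf I-V(S\mu)^{-1}\big)\le\gamma$$
be the effective dimension. Let $\bar D\le D$ be the mean of $D(z)$ under the first restart distribution of Algorithm 1, computed with $B=\mathbf I$ and $S_0=S$.

**Theorem 3 (Expected budget).** *For all $\psi$, $\mu\in\bar{\mathcal D}$, $S>0$ and $\eta\in(0,1/10]$, Algorithm 1 can achieve either of the following.*

*(a) $\mathbb E\,V(N)^{-1}\preceq V(S\mu)^{-1}$, in at most $(1+4\eta)S+10\bar D(1+d)/\eta$ expected steps.*

*(b) $V(N)\succeq(1-\eta)V(S\mu)$ almost surely, in at most $(1+4\eta)S+10\bar D(1+d)/\eta^2$ expected steps.*

Part (b) covers the E-criterion. Optimizing $\eta$ gives relative losses of order $(\bar D(1+d)/S)^{1/2}$ in (a) and $(\bar D(1+d)/S)^{1/3}$ in (b). Neither contains a logarithm. Thus the coupon collector factor, which Mutný et al. (2023) showed to be avoidable for orthogonal features in a trivial chain, is avoidable for all features at the price of travel time.

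**Theorem 4 (Optimality).** *Let $D\ge2$ be even and $r\ge1$. The following hold already for deterministic chains of diameter $D$.*

*(a) For all $T\ge1$ and $H\ge Dr$ there is an instance with scalar $f$, and with $1+\gamma_g+\gamma_f/T\le3r$ for all $\mu$, on which every strategy surely has*
$$\Sigma_T\ge\Big(1+\tfrac13\sqrt{Dr/H}\Big)\min_{\mu\in\bar{\mathcal D}}\Sigma(\mu).$$

*(b) There is an absolute constant $c>0$ such that, for every fixed $\varepsilon_0\in(0,1)$, it is NP-hard to approximate $\mathrm{OPT}$ within a factor $1+c\varepsilon_0$ on instances with $T=1$, scalar $f$, and $\max_\mu\varepsilon(\mu)\le\varepsilon_0$.*

*(c) For all $S>0$ and $\eta\in(0,1/10]$ there are $\psi$ and $\mu$ with $d\le1+r$ such that every trajectory with $V(N)\succeq(1-\eta)V(S\mu)$ has length at least*
$$(1-3\eta)\,S\,\Big(1+\sqrt{Dr/(\eta S)}\Big)^2.$$

By (a), no rounding of (3) has a smaller order of loss. By (b), no other efficiently computable relaxation has one either, unless P = NP. By (c), a relative overhead of $O(\eta)$ in Theorem 3(b) requires $S=\Omega(Dd/\eta^3)$ in the worst case.

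## 6 Applications

**Spatial monitoring.** Place an $L\times L$ grid on a fixed planar region, and let each move be replaced by another with probability at most $1/3$. Then $D=O(L)$. Suppose that $f$ and the disturbance of each flight have fixed squared exponential kernels, and that $\lambda$ is fixed. Truncating the Taylor series of the kernels gives $\gamma_g+\gamma_f/T=O(\log^3H)$ uniformly in $\mu$, in line with Srinivas et al. (2010). The relative loss is therefore $O(\sqrt{L\log^3(H)/H})$, even for one flight.

**Slow mixing.** Tarbouriech and Lazaric (2019, Section 4) give a three-state example in which the optimal stationary policy mixes arbitrarily slowly and performs poorly on a finite budget. Its diameter is $2$. Our bounds do not deteriorate as its spectral gap vanishes.

**General episodic chains.** With independent noise, resets can take the place of travel. This covers the finite-horizon model of Mutný et al. (2023) with no diameter assumption. Let $p_{\min}$ be the smallest nonzero value of $\max_\pi\mathbb P_\pi(x_h=x)$ over pairs $(h,x)$.

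**Corollary 1.** *Let $\chi=0$, and let episodes start from a fixed distribution. For any policy $\pi$, put*
$$J_\pi=\mathbb E_\pi\sum_{h=1}^H\Phi(z_h)\Phi(z_h)^\top,\qquad\varepsilon=20\sqrt{\frac{2\big(1+\log\det(\mathbf I+TJ_\pi/\lambda)\big)}{p_{\min}T}}.$$
*If $\varepsilon<1$, then Algorithm 1 achieves $\mathbb E\Sigma_T\preceq(\lambda\mathbf I+(1-\varepsilon)TJ_\pi)^{-1}$.*

## 7 Conclusion

In a known chain, one trajectory can realize the convex design program up to a relative loss of order $\sqrt{D(1+\gamma)/H}$. This order is optimal both for the relaxation and for efficient algorithms. Correlated noise enters only through its information gain.

Our guarantees concern a new algorithm, and do not settle the conjecture of Mutný et al. (2023) about their own iterates. For correlated noise we need to be able to travel within an episode. Schedules that cannot be revisited, such as blood draws with spacing constraints, remain open in that case, as do unknown transitions.

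---

# Supplementary Material

## A Additional Results

### A.1 Relating correlated noise to stacked features

**Lemma 1.** *The map $J$ is continuous, nondecreasing and concave, and $J(0)=0$. In particular, $J(\alpha m)\succeq\alpha J(m)$ for $\alpha\in[0,1]$, and the reverse holds for $\alpha\ge1$.*

*If $A\succ0$ and $\psi=(A^{-1/2}\Phi,\chi)$, then the upper left block of $V(m)^{-1}$ is $A^{1/2}(A+J(m))^{-1}A^{1/2}$, and*
$$\log\det V(m)=\log\det\Big(\mathbf I+\sum_zm(z)\chi(z)\chi(z)^\top\Big)+\log\det\big(\mathbf I+A^{-1}J(m)\big).$$

*Proof.* The right side of (2) is a minimum of nondecreasing affine functions of $m$. This gives monotonicity and concavity. Minimizing the quadratic form of $V(m)$ over its second block shows that the Schur complement of that block is $\mathbf I+A^{-1/2}J(m)A^{-1/2}$. Continuity and both formulas follow. ∎

### A.2 Travel times

The next bound is the standard argument of Khas'minskii.

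**Lemma 2.** *Every travel time $R$ satisfies $\mathbb E\,e^{(R+2)/(10D)}\le1.36$.*

*Proof.* Let $a=1/(10D)$, and let $u_n$ be the maximum of $\mathbb Ee^{a(R\wedge n)}$ over starting states. Telescoping gives
$$e^{a(R\wedge n)}\le1+a\sum_{0\le i<R\wedge n}e^{a((R\wedge n)-i)}.$$
By the Markov property at time $i$, we get $u_n\le1+aDu_n$. Hence $u_n\le10/9$. Let $n\to\infty$ and use $e^{2a}\le e^{0.2}$. ∎

### A.3 Proof of Proposition 1

Extend the trajectory by travelling back to its initial state. Let $m$ be the expected counts of this closed path. Then $m\ge\mathbb EN$ and $|m|\le n+D$. A closed path leaves each state as often as it enters it. Taking expectations gives
$$\sum_am(x,a)=\sum_zm(z)p(x|z),$$
so $m/|m|\in\bar{\mathcal D}$.

Apply this to each episode and average. Since $\bar{\mathcal D}$ is convex, $\frac1T\sum_t\mathbb EN_t\le(H+D)\mu$ for some $\mu\in\bar{\mathcal D}$. Lemma 1 and Jensen's inequality give
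$$\mathbb E\Sigma_T^{-1}\preceq\lambda\mathbf I+TJ((H+D)\mu)\preceq(1+D/H)\Sigma(\mu)^{-1}.$$
The last claim follows because $F$ is homogeneous, and is convex and decreasing in $\Sigma^{-1}$. ∎

## B Formal Results and Proofs

We first study Algorithm 1 without interruption. Index its iterations by $k=1,\dots,K$. Let $\mathbb E_k$ denote expectation given the history before iteration $k$, and let $R_k$ be the travel time in that iteration. Put
$$V_k=B+M(\hat N_k+s_k\mu),\qquad\bar q_k=\sum_z\mu(z)q_k(z)=\bar\ell_k+\beta_k.$$
The index $K+1$ refers to the values at termination.

Step 3 enforces $\sum_z\nu_k(z)q_k(z)=\eta$, so
$$|\nu_k|\le\eta/\beta_k\le\eta S_0. \tag{4}$$
The segments before the last have total mass at most $S_0/\theta$. In each segment, only the first and last weights can differ from one. Since $1/\theta+\eta\le1+3.5\eta$, the total number of steps is at most
$$(1+3.5\eta)S_0+\sum_{k\le K}(R_k+2). \tag{5}$$

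### B.1 A single segment

The first lemma expresses the classical stationarity of a flow built under a function (Ambrose and Kakutani, 1942). We give a direct proof.

**Lemma 3 (Unbiasedness).** *If $V_k\succ0$, then $\mathbb E_k\nu_k=(\eta/\bar q_k)\,\mu$.*

*Proof.* Drop the index $k$. Consider the continuous-time process $Z(t)$ that stays at $z_1$ for a uniform fraction of $q(z_1)$, and then stays at each subsequent $z_i$ for time $q(z_i)$. By construction,
$$\nu(z)=\frac1{q(z)}\int_0^\eta\mathbf 1\{Z(t)=z\}\,dt.$$
It suffices to show that $\mathbb P(Z(t)=z)=\mu(z)q(z)/\bar q$ for every $t\ge0$.

Let $(z_i)_{i\in\mathbb Z}$ be the two-sided stationary chain of $\pi_\mu$ with marginal $\mu$, and write $\mathbb E_\mu$ for its expectation. Lay consecutive intervals $I_i$ of length $q(z_i)$ along the real line. They tile it, because $q\ge\beta>0$.

The algorithm weights the law of $z_1$ by $|I_1|/\bar q$ and starts at a uniform point of $I_1$. Therefore
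$$\begin{aligned}
\bar q\,\mathbb P(Z(t)=z)&=\sum_{i\in\mathbb Z}\mathbb E_\mu\big[\mathbf 1\{z_i=z\}\,|(I_1+t)\cap I_i|\big]\\
&=\sum_{i\in\mathbb Z}\mathbb E_\mu\big[\mathbf 1\{z_1=z\}\,|(I_{2-i}+t)\cap I_1|\big]=\mu(z)q(z).
\end{aligned}$$
The second equality shifts the indices by $1-i$. The third holds because the intervals $I_j+t$ tile the line. ∎

**Lemma 4 (Matrix supermartingale).** *Every $V_k$ is positive definite, and for $k\le K$,*
$$(1-\eta)V_k\preceq V_{k+1}\preceq(1+\eta)V_k,\qquad\mathbb E_kV_{k+1}^{-1}\preceq V_k^{-1}.$$

*Proof.* We have $V_1\succ0$ by assumption. Suppose $V_k\succ0$, and put
$$Y=V_k^{-1/2}M(\nu_k)V_k^{-1/2},\qquad W=|\nu_k|\,V_k^{-1/2}M(\mu)V_k^{-1/2}.$$
Both matrices are positive semidefinite. Lemma 3 gives $\mathbb E_kY=\mathbb E_kW$. The stopping rule gives
$$\operatorname{tr}Y+\operatorname{tr}W=\sum_z\nu_k(z)\big(\ell_k(z)+\bar\ell_k\big)\le\eta.$$

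Let $\Delta=Y-\theta W$ and $Q=Y+\theta W$. Then
$$V_k^{-1/2}V_{k+1}V_k^{-1/2}=\mathbf I+\Delta,\qquad-Q\preceq\Delta\preceq Q\preceq\eta\mathbf I.$$
This proves the two-sided bound, and hence $V_{k+1}\succ0$.

It also lets us write $\Delta=Q^{1/2}\Gamma Q^{1/2}$ with $\Gamma$ symmetric and $\|\Gamma\|\le1$. Thus $\Delta^2=Q^{1/2}\Gamma Q\Gamma Q^{1/2}\preceq\eta Q$, and
$$(\mathbf I+\Delta)^{-1}=\mathbf I-\Delta+\Delta^2(\mathbf I+\Delta)^{-1}\preceq\mathbf I-\Delta+\frac{\eta}{1-\eta}Q.$$
Since $1-\theta=2\eta$ and $1+\theta=2(1-\eta)$, the expectation of the right side is
$$\mathbf I+\Big(-(1-\theta)+\frac{\eta(1+\theta)}{1-\eta}\Big)\mathbb E_kW=\mathbf I.\qquad∎$$

### B.2 Expected budget: Proofs

**Lemma 5 (Cost of restarts).** *Let $\alpha_k=\sum_z\mu(z)q_k(z)(D(z)+2)$. Then*
$$\mathbb E\sum_{k\le K}(R_k+2)\le1.6\,S_0\alpha_1/\eta.$$
*In particular, $K$ is finite almost surely.*

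*Proof.* By Step 2, $\mathbb E_k(R_k+2)\le\alpha_k/\bar q_k$.

The quantity $\alpha_k$ is a positive constant plus a fixed nonnegative combination of quadratic forms in $V_k^{-1}$. Lemma 4 therefore gives
$$\mathbb E_k\alpha_{k+1}\le\alpha_k,\qquad\alpha_{k+1}\ge\alpha_k/(1+\eta).$$
Put $c_k=s_k+\eta S_0$. By (4), $c_k\ge0$ for all $k\le K+1$. Using $c_{k+1}=c_k-\theta|\nu_k|$ and $\mathbb E_k|\nu_k|=\eta/\bar q_k$, we obtain
$$\mathbb E_k[c_{k+1}\alpha_{k+1}]\le c_k\alpha_k-\frac{\theta\eta}{1+\eta}\cdot\frac{\alpha_k}{\bar q_k}.$$
Sum over $k\le K\wedge n$ and let $n\to\infty$. The expected total cost is at most $(1+\eta)^2S_0\alpha_1/(\theta\eta)$. Finally, $(1+\eta)^2/\theta\le1.6$. ∎

At termination $s_{K+1}\le0$, so $B+M(\hat N)\succeq V_{K+1}\succ0$. Apply Lemma 4 and Fatou's lemma to each quadratic form. This gives
$$B+M(\hat N)\succ0,\qquad\mathbb E\big(B+M(\hat N)\big)^{-1}\preceq\big(B+M(S_0\mu)\big)^{-1}. \tag{6}$$

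*Proof of Theorem 3.* For (a), take $B=\mathbf I$ and $S_0=S$. The covariance bound follows from (6) and $N\ge\hat N$. Since $S\bar\ell_1=d$ and $D(z)+2\le3D(z)$, we have
$$S\alpha_1\le3\bar D\,S\bar q_1=3\bar D(1+2d).$$
Lemma 5 and (5) now give the bound on the number of steps.

For (b), take $B=\mathbf I-(1-\eta)V(S\mu)$ and $S_0=S$. Then $V_1=\eta V(S\mu)\succ0$, so $\alpha_1$ is at most $1/\eta$ times its value in (a). This gives the bound on the number of steps. The first part of (6) reads $V(\hat N)\succ(1-\eta)V(S\mu)$. ∎

### B.3 Fixed horizon: Proof of Theorem 1

An interrupted run may leave an error as large as the prior variance. Interruptions may also be correlated with the visits that matter for one particular direction. We therefore bound the expected *counts* on the event of interruption.

Put $\delta=\sqrt{D(1+\gamma)/H}$. The hypothesis gives $\delta<1/20$. Recall that $\eta=2\delta$, $S_0=(1+\eta)S$ and $B=\mathbf I$. Let $\hat N$ be the final weighted counts of the uninterrupted run, and let $\mathcal E$ be the event that this run takes more than $H$ steps.

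**Step 1: total progress is bounded surely.** Define $\omega_k=\beta_k|\nu_k|/\eta$. By (4) and Lemma 3,
$$0\le\omega_k\le1,\qquad\mathbb E_k\omega_k=\beta_k/\bar q_k\ge1/2.$$
The function $G(s)=\log\det V(s\mu)+s/S_0$ is concave and increasing on $[0,\infty)$, and $G(0)=0$. For $k\le K$ we have $V_k\succeq V(s_k\mu)$, and hence $\beta_k\le G'(s_k)$. For $k<K$, concavity then gives
$$G(s_k)-G(s_{k+1})\ge\beta_k\theta|\nu_k|=\theta\eta\,\omega_k.$$
Concavity also gives $\log\det V(S_0\mu)\le(1+\eta)\gamma\le1.1\gamma$. Summing over $k$,
$$\sum_{k\le K}\omega_k\le\frac{G(S_0)}{\theta\eta}+1\le\frac{0.7(1+\gamma)}{\delta}+1. \tag{7}$$

**Step 2: an exponential supermartingale.** Define
$$U_k=\prod_{j\le k\wedge K}\exp\Big(\frac{R_j+2}{10D}-\omega_j\Big).$$
Given the past and the draw of $z_1$, the travel time and the segment are independent by the Markov property. Also, $e^{-\omega}\le1-(1-e^{-1})\omega$ on $[0,1]$, so $\mathbb E_ke^{-\omega_k}\le0.69$. On $\{k\le K\}$, Lemmas 2 and 3 and the bound $\bar q_k\ge1/S_0$ yield
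$$\mathbb E_kU_k\le0.94\,U_{k-1},\qquad\mathbb E_k[U_k\nu_k]\le1.36\,\eta S_0\,U_{k-1}\,\mu.$$
Inequalities between measures are coordinatewise.

The first inequality shows that $U$ is a nonnegative supermartingale. By induction, it also gives $\mathbb E[\mathbf 1\{k\le K\}U_{k-1}]\le0.94^{k-1}$. Therefore
$$\mathbb E[U_K\hat N]\le\sum_{k\ge1}\mathbb E\big[\mathbf 1\{k\le K\}U_k\nu_k\big]\le\frac{1.36}{0.06}\,\eta S_0\,\mu\le26\,\eta S\mu. \tag{8}$$

**Step 3: interruption forces $U_K$ to be large.** We have
$$(1+3.5\eta)S_0\le(1+10\delta)S\le H-10\delta H.$$
By (5), on $\mathcal E$ we must have $\sum_k(R_k+2)>10\delta H$. Since $\delta H/D=(1+\gamma)/\delta$, inequality (7) gives
$$\log U_K\ge\frac{0.3(1+\gamma)}{\delta}-1\ge5+6\gamma\qquad\text{on }\mathcal E.$$
Combining this with (8) and $26<e^5$,
$$\mathbb E[\mathbf 1_{\mathcal E}\hat N]\le e^{-6\gamma}\eta S\mu. \tag{9}$$

**Step 4: conclusion.** Let $N$ be the true counts of the first $H$ steps. Outside $\mathcal E$, we have $N\ge\hat N$. On $\mathcal E$, we have $V(N)^{-1}\preceq\mathbf I\preceq V(\hat N)^{-1}+M(\hat N)$. By (6) and (9),
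$$\mathbb E\,V(N)^{-1}\preceq V(S_0\mu)^{-1}+e^{-6\gamma}\eta S\,M(\mu).$$
The matrices $M(\mu)$, $V(S\mu)$ and $V(S_0\mu)$ commute. The eigenvalues of the last two are at least one, and so are at most $e^\gamma$ and $e^{1.1\gamma}$ respectively. Hence
$$V(S\mu)^{-1}-V(S_0\mu)^{-1}=\eta S\,M(\mu)V(S\mu)^{-1}V(S_0\mu)^{-1}\succeq e^{-2.1\gamma}\eta S\,M(\mu).$$
The last two displays prove the theorem. ∎

### B.4 Several episodes: Proofs

*Proof of Theorem 2.* We first choose deterministic sizes $S_T,\dots,S_1$, in this order. Given the later sizes, put
$$P_t=\lambda\mathbf I+\sum_{t'>t}J(S_{t'}\mu),\qquad\kappa_t(S)=\log\det\big(\mathbf I+P_t^{-1}J(S\mu)\big).$$
Let $S_t\in(0,H)$ solve
$$S_t=H-20\sqrt{DH\big(1+\gamma_g+\kappa_t(S_t)\big)}.$$
A solution exists because $\kappa_t$ is continuous, $\kappa_t(0)=0$, and $\varepsilon<1$. Since $\kappa_t$ is nondecreasing, it can be located by bisection.

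The terms $\kappa_t(S_t)$ telescope:
$$\sum_t\kappa_t(S_t)=\log\det(P_0/\lambda)\le\gamma_f.$$
Concavity of the square root gives $\sum_tS_t\ge(1-\varepsilon)TH$. By Lemma 1,
$$P_0\succeq\lambda\mathbf I+(1-\varepsilon)TJ(H\mu). \tag{10}$$

In episode $t$, let $A_t=P_t+\sum_{t'<t}J(N_{t'})$ and use the features $\psi=(A_t^{-1/2}\Phi,\chi)$. Since $A_t\succeq P_t$, Lemma 1 gives
$$\log\det V(S_t\mu)\le\gamma_g+\kappa_t(S_t).$$
Thus Theorem 1 applies with $S=S_t$. The upper left block of its conclusion is equivalent to
$$\mathbb E\big[(A_t+J(N_t))^{-1}\,\big|\,\text{earlier episodes}\big]\preceq(A_t+J(S_t\mu))^{-1}.$$
These inequalities chain together, because $A_t+J(N_t)=A_{t+1}+J(S_{t+1}\mu)$ for $t<T$. At the two ends we have $A_1+J(S_1\mu)=P_0$ and $A_T+J(N_T)=\Sigma_T^{-1}$. Hence $\mathbb E\Sigma_T\preceq P_0^{-1}$, and (10) gives the first claim.

For the A- and D-criteria, concavity gives
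$$\mathbb EF(\Sigma_T)\le F(\mathbb E\Sigma_T)\le F(\Sigma(\mu))/(1-\varepsilon).$$
Proposition 1 completes the proof. ∎

*Proof of Corollary 1.* Consider the chain on reachable pairs $(h,x)$ that resets after step $H$. To reach a given pair, finish the current episode and then repeat the policy most likely to reach it. This takes at most $H+H/p_{\min}$ expected steps, so the diameter is at most $2H/p_{\min}$.

The measure $\mu(h,z)=\mathbb P_\pi(z_h=z)/H$ lies in the stationary polytope of this chain. Apply Theorem 1 with horizon $TH$, features $\Phi/\sqrt\lambda$, and $S=(1-\varepsilon)TH$. ∎

### B.5 Lower bounds: Proof of Theorem 4

All instances use a star with $k+1$ arms of length $D/2$. The agent moves along edges and starts at the tip of arm $0$. Each other tip has a *measuring* action that stays in place. All remaining state-action pairs have zero features. Every distribution on the measuring actions belongs to $\bar{\mathcal D}$.

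A trajectory of length $L$ that takes $n$ measurements at $j$ distinct tips has $n+Dj\le L$. For any $\rho>0$, the Cauchy–Schwarz inequality gives
$$\min_u\Big\{n(1-u)^2+\frac{ju^2}{\rho}\Big\}=\Big(\frac1n+\frac\rho j\Big)^{-1}\le\frac{L}{(1+\sqrt{D\rho})^2}. \tag{11}$$
The minimum is zero if $n=0$. This is the familiar trade-off of two-stage cluster sampling (Cochran, 1977).

**Part (a).** At tip $i$, let $\Phi=1$ and $\chi=\sqrt\rho\,e_i$, where $\rho=r/H$. Take $\lambda=TH$. For every $\mu$ we have $\gamma_g\le r$ and $\gamma_f\le\log2$.

For uniform $\mu$, we have $J(H\mu)=H/(1+r/k)$. Thus $\Sigma(\mu)\to1/(2TH)$ as $k\to\infty$.

Now take any trajectory. In (2), set $f=1$, and let $g$ equal $-u/\sqrt\rho$ on the measured tips and zero elsewhere. With $\alpha=\sqrt{Dr/H}\le1$, inequality (11) gives
$$J(N)\le\frac H{(1+\alpha)^2}\le H\Big(1-\frac{3\alpha}4\Big).$$
Hence $\Sigma_T\ge(1+3\alpha/8)/(2TH)$ for every strategy. Taking $k$ large proves (a).

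**Part (b).** We use the theorem of Petrank (1994) on three-dimensional matching. It provides an absolute constant $c_0\in(0,1/5)$ such that, given a family of triples on $3n_0$ elements, it is NP-hard to distinguish two cases:

- YES: some $n_0$ triples partition the elements.
- NO: every pairwise disjoint subfamily has at most $(1-5c_0)n_0$ triples.

In the NO case, any $j\le(1+c_0)n_0$ triples miss at least a fraction $c_0$ of the elements. To see this, list them in any order. Those that contribute three new elements are pairwise disjoint. The union therefore has size at most $2j+(1-5c_0)n_0\le3(1-c_0)n_0$.

Fix an integer $b\ge4$. We may assume $n_0\ge b$. Set $T=1$ and $\lambda=H=bDn_0$. Choose $\rho$ with rational square root such that
$$\frac4{3c_0b^2D}\le\rho\le\frac2{c_0b^2D}.$$
Create one measuring tip for each triple $e$, with
$$\Phi=1,\qquad\chi=\sqrt\rho\,\big(\mathbf 1_e-\mathbf 1/n_0\big)\in\mathbb R^{3n_0}.$$
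For every $\mu$ we have $\gamma_g\le3\rho H$ and $\gamma_f\le\log2$. It follows that $\varepsilon(\mu)\le20\sqrt{8/c_0}\,/b$.

In the YES case, visit the tips of the partition and measure $(b-1)D$ times at each. This takes exactly $H$ steps. The noise features sum to zero, so $g=0$ attains the minimum in (2). Hence $J(N)=H(1-1/b)$.

In the NO case, a trajectory that measures at more than $(1+c_0)n_0$ tips has
$$J(N)\le n\le H\big(1-(1+c_0)/b\big).$$
For any other trajectory, let $W$ be the set of elements outside the measured triples, and let $w=|W|/(3n_0)\ge c_0$. The vector $g=u\mathbf 1_W/(3w\sqrt\rho)$ satisfies $\chi^\top g=-u$ at every measured tip. Its squared norm is $u^2n_0/(3w\rho)$. Therefore
$$J(N)\le\min_u\Big\{H(1-u)^2+\frac{u^2n_0}{3c_0\rho}\Big\}=\frac H{1+3c_0\rho bD}\le\frac H{1+4/b}\le H\Big(1-\frac2b\Big).$$
So in the NO case, every trajectory has $J(N)\le H(1-(1+c_0)/b)$.

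Since $\Sigma_1=1/(H+J(N))$, the optimal variances in the two cases differ by a factor greater than $1+c_0/(2b)$. Choosing $b=\lceil20\sqrt{8/c_0}/\varepsilon_0\rceil$ proves (b).

**Part (c).** At tip $i$, let $\psi=(S^{-1/2},\sqrt\rho\,e_i)$, where $\rho=r/S$. Let $\mu$ be uniform on the measuring actions. Then $d\le\operatorname{tr}M(S\mu)=1+r$.

Choose $k$ so large that $\eta k$ exceeds the claimed length. We then need only consider trajectories that measure on a set $U$ of $j\le\eta k$ tips. For $v=(\sqrt S,\,-u\mathbf 1_U/\sqrt\rho)$, we have $\|v\|^2=S+ju^2/\rho$ and
$$v^\top V(N)v=\|v\|^2+n(1-u)^2,\qquad v^\top V(S\mu)v\ge\|v\|^2+(1-\eta)S.$$
If $V(N)\succeq(1-\eta)V(S\mu)$, it follows that
$$n(1-u)^2+\frac{\eta ju^2}{\rho}\ge(1-3\eta)S\qquad\text{for all }u.$$
Applying (11) with $\rho/\eta$ in place of $\rho$ gives the claimed length. ∎
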